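# Mortality selection in optimal annuitization with labor income

Claude

*Autonomous unpublished manuscript*

## Abstract

Annuities are usually priced on the premise that retirees who expect to live longer are more willing to buy. We examine this premise for a retiree with a constant force of mortality and no bequest motive. She consumes, works and invests in a Black–Scholes market, subject to a borrowing limit, until she annuitizes all her wealth. Her utilities are general strictly concave functions that are bounded above and satisfy standard regularity conditions. We assume that the wealth levels at which a brief delay does not pay form an interval, as they do for the Cobb–Douglas utilities of Gao, Hyndman, Pirvu and Jevtić.

We prove that, at any given wealth and annuity price, the mortality rates for which immediate annuitization is optimal form an interval. When the borrowing limit binds, the proof rests on an identity that writes a second derivative in the annuity factor as a sum of nonnegative terms. For Cobb–Douglas utilities with higher risk aversion after annuitization, the critical wealth is strictly U-shaped in the mortality-adjusted discount rate. An exact formula gives the direction of selection in terms of the retiree's stock holdings. At a fair price, with no borrowing and an unchanged utility of consumption, selection at the critical wealth is never advantageous without labor income. With labor income and a low interest rate it can be strictly advantageous.

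**Keywords:** Stochastic control; Optimal stopping; Annuitization; Adverse selection; Labor income; Borrowing constraint.

**Mathematics Subject Classification (2020):** Primary: 91G05, 93E20; Secondary: 60G40, 91B44

## 1 Introduction

Annuitants live longer than the general population, and insurers price their contracts accordingly (see Finkelstein and Poterba [8]). Within the pool of annuitants the evidence is less clear. In data from a British insurer, Finkelstein and Poterba [9] find that mortality is related to the form of the contract, but they find no substantive relation to its size. Continued work at older ages complicates the picture, because it gives retirees another reason to postpone the purchase. It is therefore important to know which retirees take up an annuity offer when they are free to invest, work and wait.

In this paper we study this question in the model of Gao, Hyndman, Pirvu and Jevtić [10], extended to general utilities and to a borrowing limit. Their computations contain a surprising observation: at a fixed annuity price, the critical wealth falls as mortality rises. The sicker retiree, to whom the annuity is worth less, buys at a lower wealth. They find the effect small and conclude that variations in mortality may be ignored.

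Two motives compete here. A long-lived retiree may wait in order to build a larger annuity. A short-lived retiree may wait in order to spend faster than the annuity allows. It is easy to see that extreme types wait, but it is not clear what happens between them. The objective is linear in the survival function, so the survival functions of buyers form a convex set. This does not help, since a mixture of exponential lifetimes is not exponential.

The closest earlier work is by Milevsky and Young [17]. For power utility without labor income, they show that a departure of subjective mortality from the pricing table, in either direction, delays annuitization, provided the subjective annuity factor is less than twice the price. Their mortality depends on age, but their decision does not depend on wealth. Stabile [19] and Gerrard, Højgaard and Vigna [11] obtain wealth-dependent rules under constant mortality. De Angelis and Stabile [5] and Buttarazzi, De Angelis and Stabile [4] treat age-dependent and stochastic mortality for an uncontrolled fund, and Buttarazzi [3] studies a single health shock. Birungi and Hyndman [1] add Gompertz and stochastic mortality to the model of [10] and construct candidate solutions with a frozen hazard rate. Kalemli-Ozcan and Weil [14] identify two opposing effects of mortality on the retirement age. Quah and Strulovici [18] give conditions under which a more patient agent stops later, whereas no monotone conclusion holds here. We know of no result that determines the set of buyers when the decision depends on optimally controlled wealth.

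Our main result, Theorem 3.8, states that the buyers at each wealth level form an interval of mortality rates. It holds under Assumptions 2.1 and 3.1, for any wage, labor cap and sustainable borrowing limit, and it allows nonlinear annuity tariffs. For the preferences solved in [10], it implies that the critical wealth is strictly U-shaped, so the decrease reported there is only one branch of the curve. Theorem 4.1 identifies the branch from the retiree's portfolio. Theorem 4.2 shows that labor income can reverse selection even at an actuarially fair price.

The dual method we use is standard. It comes from Karatzas, Lehoczky, Sethi and Shreve [15], Karatzas and Wang [16] and, for the borrowing limit, He and Pagès [12]. See [6, 7, 13] for its use in retirement problems. Stopping rules expressed through running extrema, as in (3.9) and (3.10) below, are familiar from Boyarchenko and Levendorskiĭ [2]. The new steps are Lemmas 3.6 and 3.7, which control the dependence on mortality.

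## 2 Economic background

The market has a risk-less asset with rate $r\ge0$ and a risky asset that follows a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. The filtration is the augmented filtration of the driving Brownian motion $B$. Put
$$\theta=\frac{\mu-r}{\sigma},\qquad m=\frac{\theta^2}{2}.$$
Before annuitization the retiree consumes at rate $c_t$, supplies labor $b_t\in[0,\bar b]$ at the wage $w\ge0$, and holds the amount $\pi_t$ in the risky asset. Her wealth satisfies
$$dX_t=\big(rX_t+(\mu-r)\pi_t-c_t+wb_t\big)dt+\sigma\pi_t\,dB_t,\qquad X_0=x. \tag{2.1}$$
Her net debt may not exceed a constant $L\ge0$ with $rL\le w\bar b$. We call the limit *binding* if $rL<w\bar b$ and *natural* if $rL=w\bar b$. The solution in [10] corresponds to the natural limit.

At a stopping time $\tau$ she stops working and buys a life annuity. A premium $x$ yields the utility flow $g(x)$. For a conversion rate $k$ this is $g(x)=U_2(kx)$, but any tariff is allowed if $g$ satisfies our assumptions. The function $g$ is the same for all retirees.

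Her lifetime is exponential with rate $\delta$ and independent of $B$. With $\rho=r+\delta$, her objective is
$$J=\mathbb E\left[\int_0^\tau e^{-\rho t}U_1(c_t,b_t)\,dt+\mathbf 1_{\{\tau<\infty\}}\frac{e^{-\rho\tau}}{\rho}\,g(X_\tau)\right]. \tag{2.2}$$
We call $\rho$ her *type* and $a=1/\rho$ her *annuity factor*. We allow every $\rho>0$, which also covers subjective discount rates other than $r$.

**Assumption 2.1 (Preferences).**

1. $U_1:(0,\infty)\times[0,\bar b]\to(-\infty,0]$ is continuous and strictly concave. It is differentiable and strictly increasing in $c$, with $\partial_cU_1(0+,b)=\infty$.
2. $g:(0,\infty)\to(-\infty,0]$ is $C^2$, with $g'>0>g''$ and $g'(0+)=\infty$.

Any utilities that are bounded above can be made nonpositive by subtracting a common constant. The main example is the specification of [10],
$$U_1(c,b)=v_1\frac{\big(c^\alpha(1-b)^\beta\big)^{1-p_1}}{1-p_1},\qquad g(x)=v_2\frac{(kx)^{1-p_2}}{1-p_2}, \tag{2.3}$$
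where $p_1,p_2>1$, $\alpha,\beta,v_1,v_2,k>0$ and $0\le\bar b<1$.

**Definition 2.2 (Admissible control).** A control consists of progressively measurable processes $c>0$, $b\in[0,\bar b]$ and $\pi$, with $c$ and $\pi^2$ locally integrable, and a stopping time $\tau\le\infty$. It is admissible if $X_t\ge-L$ up to time $\tau$ and $X_\tau>0$ on $\{\tau<\infty\}$. The value $V(x,\rho)$ is the supremum of (2.2) over admissible controls.

**Definition 2.3 (Buyers).** The annuitization region of type $\rho$ and the set of buyers at wealth $x>0$ are
$$\mathcal S(\rho)=\{x>0:\ \rho V(x,\rho)=g(x)\},\qquad \mathcal B(x)=\{\rho>0:\ x\in\mathcal S(\rho)\}.$$

The usual picture of adverse selection is that $\mathcal B(x)$ consists of all types below some cutoff.

## 3 The optimization problem and dual approach

We first reduce the annuitization decision to two scalar inequalities. We then study how each of them depends on the type.

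### 3.1 Utility and conjugate form

For $y>0$ define
$$\bar U(y)=\max_{c>0,\ 0\le b\le\bar b}\big[U_1(c,b)-y(c-wb)\big]. \tag{3.1}$$
By Assumption 2.1 there is a unique maximizer $(I_c(y),I_b(y))$. Hence $\bar U$ is convex and $C^1$, and the net expenditure
$$I=I_c-wI_b=-\bar U'$$
is continuous. It is strictly decreasing, because equal values of $I$ force equal maximizers and $y=\partial_cU_1(I_c,I_b)$. The bounds
$$U_1(c,b)-y(c-wb)\le\bar U(y)\le\sup U_1+w\bar by$$
give $\bar U(0+)=\sup U_1$ and $I(\infty)=-w\bar b$. They also show that $yI(y)=U_1(I_c,I_b)-\bar U(y)$ is bounded near zero. We write
$$\hat I=I+rL,\qquad \hat U(y)=\bar U(y)-rLy.$$

Let $T=-g'/g''$. The rate of gain from a very short delay at wealth $x$ is
$$h_\rho(x)=\bar U(y)+y\big(rx+mT(x)\big)-g(x),\qquad y=g'(x)/\rho. \tag{3.2}$$

**Assumption 3.1 (Shape and integrability).**

1. For every $\rho>0$, the set $\{x>0:h_\rho(x)\le0\}$ is an interval, possibly empty.
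2. If $r=w\bar b=0$, then $\int_1^\infty I(y)\,dy/y<\infty$.

The first condition concerns one type at a time and makes no comparison between types.

**Lemma 3.2 (Cobb–Douglas utilities).** The utilities (2.3) satisfy Assumptions 2.1 and 3.1 for all the stated parameter values.

Proof: see Appendix A.1.

Assumptions 2.1 and 3.1 are in force in the rest of the paper.

### 3.2 Wealth profiles and convex duality

Fix $x>0$ and $\rho>0$, and put $z=g'(x)$ and $y=z/\rho$. Let $n\ge1$ and $-\nu<0$ be the roots of $mu^2+(\rho-r-m)u-\rho=0$. With $\lambda=n-1$ and $\kappa=\nu+1$,
$$mn\nu=\rho,\qquad m\lambda\kappa=r,\qquad m(\kappa-\lambda)=\rho-r+m. \tag{3.3}$$
Define the operators
$$\mathcal Pf=mf''+(\rho-r-m)f'-\rho f,\qquad \mathcal Qf=mf''+(\rho-r+m)f'-rf.$$
Then $\mathcal P$ annihilates $e^{ns}$ and $e^{-\nu s}$, and $\mathcal Q$ annihilates $e^{\lambda s}$ and $e^{-\kappa s}$.

A *profile* is a solution on $\mathbb R$ of
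$$\mathcal Q\xi(s)=-I(ye^s),\qquad \xi(0)=x. \tag{3.4}$$
It describes wealth as a function of the shadow price $ye^s$. Write $\Pi=-\xi'$. The associated stock holding is $\theta\Pi/\sigma$, and the profile is determined by $\Pi(0)$. Its value, measured as a utility flow, is
$$W(s)=\bar U(ye^s)+ye^s\big(r\xi(s)+m\Pi(s)\big). \tag{3.5}$$

**Definition 3.3 (Upper and lower profiles).** The upper profile $\xi_+$ is given by
$$m\Pi_+(0)=\int_{-\infty}^0I(ye^u)e^{\kappa u}du-m\lambda x. \tag{3.6}$$
If the limit is binding, the lower profile $\xi_-$ is the one for which $\xi_-(\ell)=-L$ and $\xi_-'(\ell)=0$ at some $\ell\in(0,\infty)$. If the limit is natural, we set $\ell=\infty$ and define $\xi_-$ by
$$m\Pi_-(0)=m\kappa(x+L)-\int_0^\infty\hat I(ye^u)e^{-\lambda u}du. \tag{3.7}$$
The two *deferral values* are
$$\Phi_\pm(x,\rho)=W_\pm(0)=\bar U(y)+y\big(rx+m\Pi_\pm(0)\big). \tag{3.8}$$

Informally, $\Phi_+$ values a delay spent above the current wealth and $\Phi_-$ values a delay spent below it.

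**Lemma 3.4 (Existence and form of the profiles).**

(a) The functions $e^s\xi_+$, $e^s\Pi_+$ and $W_+$ are bounded on $(-\infty,0]$. If $\Pi_+(0)>0$, then $\Pi_+>0$ there. Moreover,
$$\Phi_+=\nu\int_{-\infty}^0e^{\nu u}\bar U(ye^u)\,du+zx\,\frac{\lambda}{n}. \tag{3.9}$$

(b) The lower profile exists, is unique, and satisfies $\xi_-\ge-L$ on $[0,\infty)$. As $s\to\ell$, we have $\xi_-\to-L$ and $\Pi_-\to0$. If $\Pi_-(0)>0$, then $\Pi_->0$ on $[0,\ell)$. For the natural limit,
$$\Phi_-=n\int_0^\infty e^{-nu}\hat U(ye^u)\,du+z(x+L)\frac{\kappa}{\nu}. \tag{3.10}$$
For a binding limit, $m\Pi_-'(\ell)=\hat I(ye^\ell)<0$ and
$$\xi_-(s)+L=-\int_s^\ell K(u-s)\hat I(ye^u)\,du,\qquad K(t)=\frac{e^{\kappa t}-e^{-\lambda t}}{m(\kappa+\lambda)}. \tag{3.11}$$

Proof: see Appendix A.2.

We call $x$ a *critical level* of type $\rho$ if $x\in\mathcal S(\rho)$ and $\Phi_-(x,\rho)=g(x)$.

**Theorem 3.5 (Verification theorem).** We have $x\in\mathcal S(\rho)$ if and only if
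$$\Phi_-(x,\rho)\le g(x)\quad\text{and}\quad\Phi_+(x,\rho)\le g(x).$$
In that case $h_\rho(x)\le0$. If $x$ is a critical level, then $\Pi_-(0)>0$, and from any initial wealth in $(-L,x)$ it is optimal to follow the lower profile and annuitize on reaching $x$.

Proof: see Appendix A.3.

### 3.3 Dependence on mortality

We now hold $x$ fixed, and hence also $z$, and vary $a=1/\rho$. This moves the shadow price, both characteristic roots and the free boundary $\ell$. On $[0,\ell)$ define
$$G(s)=e^{-\lambda s}\,\frac{1-e^{-(n+\nu)(\ell-s)}}{1-e^{-(n+\nu)\ell}}, \tag{3.12}$$
with $G(s)=e^{-\lambda s}$ if $\ell=\infty$. Then $G(0)=1$, $G$ is positive and nonincreasing, and $1-G'(0)\ge n$. Put
$$\Theta=m\big(1-G'(0)\big)\Pi_-(0)-\rho\int_0^\ell G(s)\Pi_-(s)\,ds. \tag{3.13}$$
Let $\Gamma$ be the Stieltjes measure of the increasing function $s\mapsto-I(ye^s)$.

**Lemma 3.6 (Convexity identity).** For either kind of limit, $a\,\partial_a\Phi_-=y\Theta$. If the limit is binding, then $\Phi_-$ is $C^2$ in $a$, and wherever $\Pi_-(0)>0$,
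$$\frac{a^2}{y}\,\partial_a^2\Phi_-=\int_0^\ell G\,d\Gamma+\int_0^\ell|G'|\,\Big(\varphi^2\,d\Gamma+2m\,\Pi_-\,(\varphi')^2\,ds\Big)>0, \tag{3.14}$$
where $\varphi=1+a\,\partial_a\xi_-/\Pi_-$.

Proof: see Appendix A.4.

The sign in (3.14) requires no condition on risk aversion or prudence. It also allows the kinks in $I$ that occur when labor reaches one of its bounds.

A function $f$ is *strictly quasi-convex* if $f(\rho_2)<\max\{f(\rho_1),f(\rho_3)\}$ whenever $\rho_1<\rho_2<\rho_3$.

**Lemma 3.7 (Quasi-convexity).** Both $\Phi_+(x,\cdot)$ and $\Phi_-(x,\cdot)$ are continuous and strictly quasi-convex on $(0,\infty)$. Any stationary point of $\Phi_-(x,\cdot)$ is its unique global minimizer.

Proof: see Appendix A.5.

Together with the verification theorem, this gives the main result.

**Theorem 3.8 (Interval of buyers).** Under Assumptions 2.1 and 3.1, the following hold for every wealth $x>0$.

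1. $\mathcal B(x)$ is a closed interval, possibly empty or a single point. Thus, if two types find immediate annuitization optimal, so does every type between them.
2. $\mathcal B(x)$ is bounded away from zero. It is bounded above if $\sup U_1>g(x)$, which always holds for (2.3).
3. At most two types have $x$ as a critical level, and each of them is an endpoint of $\mathcal B(x)$.

Proof: see Appendix A.6.

**Corollary 3.9 (U-shaped critical wealth).** Take the utilities (2.3) with $\alpha(1-p_1)>1-p_2$, and either kind of borrowing limit. Then $\mathcal S(\rho)=[x^*(\rho),\infty)$, where $x^*(\rho)\in(0,\infty)$ is a critical level. The function $x^*$ is continuous and tends to infinity as $\rho\to0$ and as $\rho\to\infty$. There is a unique $\rho^*>0$ such that $x^*$ is strictly decreasing on $(0,\rho^*]$ and strictly increasing on $[\rho^*,\infty)$.

Proof: see Appendix A.7.

A retiree who starts below $x^*(\rho)$ and later annuitizes pays exactly this premium. So the size of her annuity is U-shaped in her type. When $\rho=r+\delta$ with $\delta\ge0$, the decreasing branch is present exactly when $\rho^*>r$.

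## 4 Implementation and numerical results

We first determine the direction of selection at a critical level. We then evaluate the critical wealth for a calibration from [10].

### 4.1 Analytic results

**Theorem 4.1 (Direction of selection).** Let $x$ be a critical level of type $\rho$.

1. If $\Theta>0$, then $\mathcal B(x)\subset[\rho,\infty)$, so every other buyer has higher mortality.
2. If $\Theta<0$, then $\mathcal B(x)\subset(0,\rho]$, so every other buyer has lower mortality.
3. If $\Theta=0$, then $\mathcal B(x)=\{\rho\}$.

Let $\pi^*=\theta\Pi_-(0)/\sigma$ be the stock holding just before annuitization. If $\pi^*\ge\theta\nu(x+L)/\sigma$, then $\Theta\ge0$, and the inequality is strict unless $r=w\bar b=0$.

Proof: see Appendix A.8.

At the conversion rate $k$, the insurer's expected profit on a sale to type $\rho=r+\delta$ is $x(1-k/\rho)$. The price is fair for type $k$, and the insurer loses on lower types. The next theorem asks who else buys at the critical level of the fairly priced type.

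**Theorem 4.2 (Fair prices and labor income).** Let $L=0$ and $g(x)=U_1(kx,0)$.

1. Suppose $\bar b=0$, and let $r\ge0$ be arbitrary. At every critical level $x$ of type $k$, we have $\mathcal B(x)\subset(0,k]$.
2. Suppose $w\bar b>0$ and $r=0$. Let $x$ be a critical level of type $k$ at which she supplies no labor, that is, $I_b(g'(x)/k)=0$. Then $\Theta>0$ and $\mathcal B(x)\subset[k,\infty)$.
3. Suppose $w\bar b>0$, take $U_1$ from (2.3), and put $\gamma=1+\alpha(p_1-1)$. Fix $\theta$. There is $k_1>m/\gamma$ with the following property. For each $k\in(m/\gamma,k_1)$ and all sufficiently small $r\ge0$, type $k$ has a critical level $x$ with $\mathcal B(x)=[k,k']$ for some $k'>k$.

Proof: see Appendix A.9.

Without labor income, no sale at this premium is profitable. In parts 2 and 3, no sale at this premium makes a loss. The job that causes the reversal is one the retiree holds in reserve and would take up only if her wealth fell.

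### 4.2 Numerical results

We take model 1 of [10], in which $\bar b=L=0$ and
$$r=0.035,\quad\mu=0.08,\quad\sigma=0.15,\quad k=0.095,\quad\alpha=0.5,\quad p_1=p_2=2,\quad v_2/v_1=10.$$
Here $\bar U(y)=-3(v_1/2)^{2/3}y^{1/3}$. By (3.10), the equation $\Phi_-=g$ has the solution
$$x^*(\rho)=\frac4{27}\left(\frac{v_2}{kv_1}\right)^2\rho\left[\left(1-\frac1{3n}\right)\left(2+\frac1\nu\right)\right]^3.$$

*Table 1: Critical wealth as a function of the force of mortality*

| $\delta$ | 0 | 0.01 | 0.022 | 0.059 | 0.10 | 0.15 | 0.30 |
|---|---|---|---|---|---|---|---|
| $x^*$ | 1674 | 1410 | 1256 | 1141 | 1195 | 1329 | 1845 |

The value at $\delta=0.01$ agrees with the value 1409.93 reported in [10]. The minimum is near $\delta=0.059$. For this model, the range $0.01\le\delta\le0.022$ examined in [10] lies entirely on the decreasing branch.

## 5 Conclusion

For retirees with constant mortality who can invest, work and wait, we have shown under Assumptions 2.1 and 3.1 that the buyers of an annuity form an interval of mortality types. Under the Cobb–Douglas condition of Corollary 3.9, the annuity premium is U-shaped in the type. Private mortality can therefore have a sizeable effect on the premium without producing a monotone relation between the two. At a fair price, labor income can change the direction of selection.

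The annuity tariff is exogenous throughout, and there is no bequest motive. We do not know whether the interval property extends to families of age-dependent mortality laws.

## A Appendix

Throughout, $\hat\xi=\xi+L$. Since $r\ge0$, the Dirichlet Green function of $-\mathcal Q$ on a bounded interval is positive. This gives the following *maximum principle*. If $\mathcal Qf\le0$ as a measure and $f\ge0$ at both endpoints, then $f\ge0$. If in addition $\mathcal Qf\ne0$, then $f>0$ in the interior.

### A.1 Proof of Lemma 3.2

Assumption 2.1 is immediate. Put
$$q_1=\frac{\alpha(p_1-1)}{1+\alpha(p_1-1)},\qquad q_2=1-\frac1{p_2}.$$
Maximizing first over $c$ gives
$$\bar U(y)=\max_{0\le b\le\bar b}\big[wby-A(b)y^{q_1}\big],\qquad A(b)=A(0)(1-b)^{-\beta q_1/\alpha}>0.$$
For fixed $\rho$, both $xy$ and $-g(x)$ are positive multiples of $y^{q_2}$, and $T(x)=x/p_2$. Hence, for some $C>0$,
$$y^{-q_2}h_\rho(x)=C+y^{-q_2}\bar U(y)=C+\max_b\big[wby^{1-q_2}-A(b)y^{q_1-q_2}\big]. \tag{A.1}$$
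If $q_1\le q_2$, this is nondecreasing in $y$. If $q_1>q_2$, it is convex in the variable $y^{q_1-q_2}$, because $1-q_2>q_1-q_2$. In both cases $\{h_\rho\le0\}$ is an interval. Finally, if $w\bar b=0$, then $I$ is a multiple of $y^{q_1-1}$, which gives the integrability condition. ∎

### A.2 Proof of Lemma 3.4

By (3.3), every profile satisfies
$$m\big(e^{\kappa s}(\Pi+\lambda\xi)\big)'=e^{\kappa s}I(ye^s),\qquad m\big(e^{-\lambda s}(\kappa\hat\xi-\Pi)\big)'=-e^{-\lambda s}\hat I(ye^s). \tag{A.2}$$

*Upper profile.* The first equation and (3.6) give
$$m(\Pi_++\lambda\xi_+)(s)=\int_{-\infty}^0I(ye^{s+u})e^{\kappa u}du.$$
The right side is $O(e^{-s})$ on $s\le0$, and the left side equals $-me^{\lambda s}(e^{-\lambda s}\xi_+)'$. Thus $\xi_+$ and $\Pi_+$ are $O(e^{-s})$, and $W_+$ is bounded. The right side decreases in $s$, so $\Pi_+'\le\lambda\Pi_+$. This proves the positivity claim. Substituting (3.6) into (3.8) and integrating by parts gives (3.9).

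*Natural limit.* Here $\hat I$ decreases to zero. The second equation in (A.2) and (3.7) give
$$m(\hat\xi_-'+\kappa\hat\xi_-)(s)=\int_0^\infty\hat I(ye^{s+u})e^{-\lambda u}du. \tag{A.3}$$
The right side is positive and decreases to zero. Hence $\hat\xi_->0$ on $[0,\infty)$, both $\hat\xi_-$ and $\Pi_-$ tend to zero, and $\Pi_-'+\kappa\Pi_-\ge0$. The last inequality proves the positivity claim. Integration by parts, using $\hat U(v)=o(v)$ at infinity, gives (3.10).

*Binding limit.* Formula (3.11) is the solution of the differential equation with $\hat\xi(\ell)=\hat\xi'(\ell)=0$. The initial condition reads
$$-\int_0^\ell K(u)\hat I(ye^u)\,du=x+L.$$
The left side starts at zero, decreases while $\hat I(ye^\ell)>0$, and then increases to infinity because $\hat I(\infty)<0$. So there is exactly one root $\ell>0$, and $m\Pi_-'(\ell)=\hat I(ye^\ell)<0$.

Let $s_1$ be the least $s\ge0$ with $\hat I(ye^s)\le0$. Formula (3.11) gives $\hat\xi_-\ge0$ on $[s_1,\infty)$, and the maximum principle gives it on $[0,s_1]$. Finally, $\mathcal Q\Pi_-=-\Gamma$ and $\Pi_-(\ell)=0$, so the maximum principle gives the positivity claim. ∎

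### A.3 Proof of Theorem 3.5

Write $h=h_\rho$ and define
$$\chi(s)=(g')^{-1}(ze^s),\qquad \bar g(s)=g(\chi(s))-ze^s\chi(s)=\max_{x'>0}\,[g(x')-ze^sx']\le0.$$
For a profile $\xi$, put $\psi=W-ze^s\xi$ and $\Delta=\psi-\bar g$. Differentiation, using (3.4) and $\chi'=-T(\chi)$, gives
$$W'=ze^s\xi',\qquad \mathcal PW=-\rho\,U_1\big(I_c(ye^s),I_b(ye^s)\big), \tag{A.4}$$
$$\psi'=-ze^s\xi,\qquad \mathcal P\psi=-\rho\,\bar U(ye^s), \tag{A.5}$$
$$\Delta(0)=W(0)-g(x),\qquad\Delta'=ze^s(\chi-\xi),\qquad \mathcal P\Delta=-\rho\,h(\chi). \tag{A.6}$$
On $s\le0$ we have $g(1)-z\le\bar g\le0$ and $0<ze^s\chi\le-\bar g$. So for the upper profile, $\Delta$ and $\Delta'$ are bounded there. Integrating $m\big(e^{\nu s}(\Delta'-n\Delta)\big)'=e^{\nu s}\mathcal P\Delta$ gives an identity that we use later:
$$\Phi_+-g(x)=\nu\int_{-\infty}^0e^{\nu s}h(\chi(s))\,ds. \tag{A.7}$$

*Step 1: following a profile.* Let
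$$dZ_t=(\rho-r-m)dt-\theta\,dB_t-dR_t,\qquad Y_t=ye^{Z_t}, \tag{A.8}$$
where the increasing process $R$ reflects $Z$ downward at a barrier. In this step the barrier is $\ell$ for the lower profile under a binding limit, and $R=0$ otherwise. To *follow* $\xi$ is to choose
$$c_t=I_c(Y_t),\qquad b_t=I_b(Y_t),\qquad \pi_t=\theta\Pi(Z_t)/\sigma.$$
By Itô's formula, $X_t=\xi(Z_t)$ solves (2.1). There is no reflection term because $\xi_-'(\ell)=0$.

Suppose the retiree annuitizes at the time $\tau$ when $Z$ first reaches a level $d$ with $\xi(d)>0$. We take $d<Z_0$ for $\xi_-$ and $d>Z_0$ for $\xi_+$. Then (A.4) gives
$$\rho J=W(Z_0)+\mathbb E[e^{-\rho\tau}]\,\big(g(\xi(d))-W(d)\big). \tag{A.9}$$
To justify this, stop also when $|Z|=j$ and let $j\to\infty$. The running term converges monotonically. For $\xi_+$, the extra boundary term is $O(e^{-\nu j})$. For $\xi_-$ under the natural limit, it is $O(e^{-nj}|W_-(j)|)$, which vanishes since $W_-=\hat U(ye^s)+ye^s(r\hat\xi_-+m\Pi_-)=o(e^s)$. Under a binding limit, $Z$ stays in a compact interval.

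*Step 2: necessity.* Let $x\in\mathcal S(\rho)$. Use the constant controls $I_c(y)$, $I_b(y)$ and $\theta T(x)/\sigma$ until wealth leaves a small interval around $x$, and then annuitize. By Itô's formula, the gain over immediate annuitization is the expected discounted integral of a continuous function of wealth that equals $h(x)$ at $x$. Hence $h(x)\le0$.

By (3.2) and (3.8),
$$\Phi_\pm-g(x)=h(x)+my\big(\Pi_\pm(0)-T(x)\big). \tag{A.10}$$
Suppose that one of the two values, say $\Phi$, exceeds $g(x)$. Its profile then has $\Pi(0)>0$. By Lemma 3.4, the strategy of Step 1 with $Z_0=0$ is admissible for small $|d|$. Since $(g\circ\xi-W)'(0)=0$, equation (A.9) gives
$$\rho J-g(x)=\big(1-\mathbb E[e^{-\rho\tau}]\big)\big(\Phi-g(x)\big)+o(|d|).$$
In the three cases of Step 1, $\mathbb E[e^{-\rho\tau}]$ equals $e^{-n|d|}$, $e^{-\nu|d|}$ and $f(0)/f(d)$ respectively. Here $f(s)=\nu e^{n(s-\ell)}+ne^{-\nu(s-\ell)}$, and $f'(0)<0$. So $1-\mathbb E[e^{-\rho\tau}]$ is at least a positive multiple of $|d|$ for small $|d|$. Then $\rho J>g(x)$, a contradiction.

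*Step 3: a dual majorant.* Now suppose $\Phi_\pm\le g(x)$. Let $\xi$ be the profile with $W(0)=g(x)$. Then
$$\xi(s)-\xi_\pm(s)=\frac{\Phi_\pm-g(x)}{my}\cdot\frac{e^{\lambda s}-e^{-\kappa s}}{\lambda+\kappa}. \tag{A.11}$$
Hence $\xi\le\xi_-$ on $s\ge0$ and $\xi\ge\xi_+$ on $s\le0$. Let $\ell_0=\inf\{s>0:\xi(s)=-L\}$ and $\hat\psi=\psi-zLe^s$. We claim that for every $\eta>0$ there is $C_\eta>0$ with
$$\Delta\ge\hat\psi\ge-C_\eta-\eta e^s\quad\text{on }(-\infty,\ell_0). \tag{A.12}$$
The first inequality holds because $\bar g\le0\le L$. On $s\le0$, (A.5) gives $\psi\ge\psi_+$, and $\psi_+$ is bounded. This suffices if $\ell_0<\infty$. If $\ell_0=\infty$, the limit is natural and $0<\hat\xi\le\hat\xi_-\to0$. Then $\hat\psi'=-ze^s\hat\xi=o(e^s)$, which proves the claim.

Consider an open subinterval $O$ of $(-\infty,\ell_0)$ on which $h(\chi)>0$. Suppose $\Delta\ge0$ at those endpoints of $O$ that lie in $(-\infty,\ell_0)$. We show that $\Delta\ge0$ on $O$. By (A.12), the function
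$$\Delta_\eta=\Delta+2\eta(e^{ns}+e^{-\nu s})$$
tends to $+\infty$ at any infinite endpoint. If $\ell_0<\infty$, then $\Delta'(\ell_0)=ze^{\ell_0}(\chi(\ell_0)+L)>0$, so $\Delta_\eta'(\ell_0)>0$ for small $\eta$. A negative infimum of $\Delta_\eta$ over $O$ would therefore be attained inside $O$. At that point $\mathcal P\Delta_\eta>0$, contrary to (A.6). Letting $\eta\to0$ gives $\Delta\ge0$ on $O$.

If $h(x)>0$, Assumption 3.1 lets us take $O=(-\infty,0)$ or $O=(0,\ell_0)$. This contradicts $\Delta(0)=\Delta'(0)=0$ and $m\Delta''(0)=-\rho h(x)<0$. So the interval $\{s<\ell_0:h(\chi(s))\le0\}$ contains zero. On this interval,
$$\Delta(s)=-\rho\int_0^s\frac{e^{n(s-u)}-e^{-\nu(s-u)}}{m(n+\nu)}\,h(\chi(u))\,du\ge0.$$
The preceding paragraph applies to each component of its complement. Therefore $\psi\ge\bar g$ on $(-\infty,\ell_0)$, and also at $\ell_0$ if it is finite.

*Step 4: sufficiency.* Let $Z$ solve (A.8) with barrier $\ell_0$. Take any admissible control with $X_0=\xi(Z_0)$ and $J>-\infty$, and set
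$$M_t=e^{-\rho t}\Big(\frac{\psi(Z_t)}{\rho}+Y_tX_t\Big)+\int_0^te^{-\rho u}U_1(c_u,b_u)\,du.$$
By (A.5), up to time $\tau$ the finite variation part of $dM_t$ is
$$e^{-\rho t}\big[U_1(c_t,b_t)-Y_t(c_t-wb_t)-\bar U(Y_t)\big]dt-e^{-\rho t}Y_t(X_t+L)\,dR_t\le0.$$
Choose bounded localizing times $\tau_j\uparrow\infty$. Then $\rho\,\mathbb E[M_{\tau\wedge\tau_j}]\le\rho M_0=W(Z_0)$.

At time $\tau$ we have $\psi(Z)+\rho YX\ge g(X)$, by Step 3. Before $\tau$ we have $\psi(Z)+\rho YX\ge\hat\psi(Z)$. Now use $U_1,g\le0$, the bound (A.12), and the fact that $e^{-\rho t+Z_t}$ is a supermartingale. This gives
$$\rho J\le W(Z_0)+C_\eta\,\mathbb E[e^{-\rho\tau_j}]+\eta e^{Z_0}.$$
Let $j\to\infty$ and then $\eta\to0$ to obtain $\rho J\le W(Z_0)$. With $Z_0=0$, this shows that $x\in\mathcal S(\rho)$.

If $x$ is a critical level, then $\xi=\xi_-$, and (A.10) gives $\Pi_-(0)\ge T(x)>0$. So $\xi_-$ maps $(0,\ell)$ onto $(-L,x)$. By (A.9) with $d=0$, following $\xi_-$ attains the bound $W(Z_0)$. ∎

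### A.4 Proof of Lemma 3.6

We drop the subscript "$-$". A dot denotes $a\,d/da$, so $\dot y=y$ and $\dot\rho=-\rho$. Steps 1–4 treat a binding limit.

*Step 1: the variations of the profile.* Let $D=a\partial_a-\partial_s$. This is differentiation at a fixed shadow price, since $D(ye^s)=0$. By (3.11),
$$\hat\xi(s)=\Xi(\log y+s,\bar v,\rho),\qquad \Xi(v,\bar v,\rho)=-\int_v^{\bar v}K(u-v)\hat I(e^u)\,du,$$
where $\bar v=\log y+\ell$. The functions $\Xi$ and $\Xi_v$ are $C^1$, and $\Xi_{vv}$ is continuously differentiable in $(\bar v,\rho)$. At the root of $\Xi(\log y,\bar v,\rho)=x+L$ we have $\Xi_{\bar v}>0$. So $\bar v$ and $\ell$ are $C^1$ in $a$, and $\Pi$ is jointly $C^1$ in $(s,a)$.

Put $\omega=D\xi$, so that $D\Pi=-\omega'$. Apply $D$ to the equation (3.4), and differentiate $\xi(0)=x$ and $\xi(\ell)=-L$. We obtain
$$\mathcal Q\omega=-\rho\Pi,\qquad\omega(0)=\Pi(0),\qquad\omega(\ell)=0. \tag{A.13}$$
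This Dirichlet problem is uniquely solvable and has $C^1$ data. By variation of constants, $\omega$, $\omega'$ and $\omega''$ are jointly $C^1$.

Put $\zeta=D\omega$. Differentiating $\Pi(\ell)=0$ gives $\dot{\bar v}=\omega'(\ell)/\Pi'(\ell)$. Differentiating (A.13) then gives
$$\mathcal Q\zeta=2\rho\omega'+\rho\Pi,\qquad\zeta(0)=\Pi'(0)-2\omega'(0),\qquad\zeta(\ell)=-\frac{\omega'(\ell)^2}{\Pi'(\ell)}. \tag{A.14}$$

*Step 2: the first derivative.* Both $G$ and $G'$ solve the adjoint equation $mf''-(\rho-r+m)f'-rf=0$. For any solution $f$, and any $u\in C^1$ with $u'$ of bounded variation,
$$\int_0^\ell f\,\mathcal Qu=\Big[mfu'+\big((\rho-r+m)f-mf'\big)u\Big]_0^\ell. \tag{A.15}$$
Write $\mathcal Nu=mu'(0)+(\rho-r)u(0)$. Since $G(0)=1$ and $G(\ell)=0$, the choice $f=G$ gives
$$-\mathcal Nu=\int_0^\ell G\,\mathcal Qu+m\big(1-G'(0)\big)u(0)+mG'(\ell)u(\ell). \tag{A.16}$$
From (3.5) and (A.4), we have $DW=ye^s(r\omega-m\omega')$ and $W'=-\rho ye^s\Pi$. Therefore
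$$\dot\Phi=(DW+W')(0)=-y\,\mathcal N\omega.$$
By (A.13) and (A.16), $-\mathcal N\omega=\Theta$. This proves the first formula and shows that $\Phi$ is $C^2$.

*Step 3: the second derivative.* We have $a^2\partial_a^2\Phi=\ddot\Phi-\dot\Phi=y\dot\Theta$. Differentiate $\Theta=-\mathcal N\omega$, and eliminate $\omega''(0)$ by (A.13):
$$\dot\Theta=-\mathcal N\zeta-\mathcal N(\omega')+\rho\omega(0)=-\mathcal N\zeta+m\omega'(0)+(2\rho-r)\Pi(0).$$
Apply (A.16) to $\zeta$, using (A.14) and $\int_0^\ell G\omega'=-\Pi(0)-\int_0^\ell G'\omega$. This gives $\dot\Theta=E_1+E_2$, where
$$E_1=\rho\int_0^\ell G\Pi\,ds+m\big(\Pi'(0)-\omega'(0)\big),$$
$$E_2=-2\rho\int_0^\ell G'\omega\,ds-mG'(0)\zeta(0)+mG'(\ell)\zeta(\ell)-r\Pi(0).$$

*Step 4: the sign.* The function $u=\Pi-\omega$ vanishes at both endpoints, and $\mathcal Qu=\rho\Pi\,ds-d\Gamma$. So (A.16) gives
$$E_1=\int_0^\ell G\,d\Gamma.$$
This is positive because $I$ is strictly decreasing.

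Now assume $\Pi(0)>0$. By Lemma 3.4, $\Pi>0$ on $[0,\ell)$, and $\varphi=\omega/\Pi$. Put $u=\omega^2/\Pi$, so that $u'=2\varphi\omega'-\varphi^2\Pi'$. One more differentiation gives a form of Picone's identity,
$$\mathcal Qu=2\varphi\,\mathcal Q\omega-\varphi^2\,\mathcal Q\Pi+2m\Pi(\varphi')^2.$$
As measures on $[0,\ell)$, this says
$$\mathcal Qu=-2\rho\omega\,ds+\varphi^2\,d\Gamma+2m\Pi(\varphi')^2\,ds.$$
We have $\varphi(0)=1$ and $\varphi(\ell-)=\omega'(\ell)/\Pi'(\ell)$. Comparison with (A.14) shows that
$$u(0)=\Pi(0),\qquad u'(0)=-\zeta(0),\qquad u(\ell-)=0,\qquad u'(\ell-)=-\zeta(\ell).$$
Apply (A.15) with $f=-G'=|G'|$, for which $(\rho-r+m)f-mf'=rG$. Do this on $[0,\ell']$ and let $\ell'\uparrow\ell$. The result is
$$\int_0^\ell|G'|\big(\varphi^2\,d\Gamma+2m\Pi(\varphi')^2\,ds\big)=E_2.$$
This proves (3.14).

*Step 5: the natural limit.* Put $\Lambda_j=\int_0^\infty u^j\hat I(ye^u)e^{-\lambda u}du$. Formula (3.10) reads
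$$\Phi=\hat U(y)-y^n\int_y^\infty\hat I(v)v^{-n}dv+z(x+L)(1+1/\nu).$$
The characteristic equation gives $\dot n=n\nu\lambda/(n+\nu)$ and $\dot\nu=-n\nu\kappa/(n+\nu)$. Hence
$$\frac{\dot\Phi}{y}=-n\Lambda_0+\frac{n\nu\lambda}{n+\nu}\Lambda_1+\frac{mn^2\kappa}{n+\nu}(x+L). \tag{A.17}$$
When $r=0$ we have $n\equiv1$, and the middle term is absent.

For $r>0$, integrating (A.3) against $e^{-\lambda s}$ gives $(n+\nu)\int_0^\infty e^{-\lambda s}\hat\xi\,ds=x+L+\Lambda_1/m$. Therefore
$$\int_0^\infty e^{-\lambda s}\Pi\,ds=x+L-\frac{\lambda}{n+\nu}\Big(x+L+\frac{\Lambda_1}{m}\Big).$$
For $r=0$ this integral equals $x+L$. Substituting this and (3.7) into (3.13) shows that $\Theta$ equals the right side of (A.17). ∎

### A.5 Proof of Lemma 3.7

*Lower value, binding limit.* Suppose $\Pi_-(0)\le0$. The maximum principle gives $\Pi_-(s)>\Pi_-(0)e^{-\kappa s}$ on $(0,\ell)$. Since $0<G\le1$ there and $m(1-G'(0))\ge\rho/\nu$,
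$$\Theta<\rho\,\Pi_-(0)\Big(\frac1\nu-\frac1\kappa\Big)\le0.$$
So every stationary point has $\Pi_-(0)>0$, and by (3.14) it is a strict local minimum. The maximum of $\Phi_-$ over a compact interval is therefore never attained in the interior. This is strict quasi-convexity, and it makes any local minimizer the unique global one.

In each remaining case we find a smooth monotone reparametrization of $\rho$ and a positive affine function $t$ of the new parameter such that $t\Phi$ is strictly convex. Then $t(\Phi-C)$ is strictly convex for every constant $C$, and all the assertions follow. Let $\Gamma_0$ be the Stieltjes measure of $\eta\mapsto-I(z\eta)$. It charges every open subinterval of $(0,\infty)$.

*Upper value.* Use the parameter $\nu\in(0,\infty)$, for which $n=1+r/(m\kappa)$ and $\rho=m\nu+r\nu/\kappa$. Take $t=r+m\kappa=mn\kappa$. Let the random variable $F$ have distribution function $u^\nu$ on $(0,1)$. Then $t\,\mathbb E[yF]=z$, and (3.9) becomes
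$$t\Phi_+=t\,\mathbb E[\bar U(yF)]+rxz.$$
Restrict $\rho$ to a compact interval, and choose $\eta_1$ larger than $1/\rho$ throughout it. On $(0,z\eta_1]$, the function $\bar U(v)$ is an affine function plus $\int_0^{\eta_1}(z\eta-v)^+\Gamma_0(d\eta)$. The affine part contributes an affine function of $\nu$. For the rest,
$$\frac tz\,\mathbb E(z\eta-yF)^+=\begin{cases}(mn\eta)^\kappa\nu^\nu,&\eta\rho\le1,\\ t\eta-1,&\eta\rho\ge1.\end{cases}$$
The logarithm of the first expression has second derivative
$$\frac1\nu-\frac{\lambda^2}{\kappa n^2}>0$$
in $\nu$, so that expression is strictly convex. By Jensen's inequality it lies above the line $t\eta-1$, which it meets at $\eta\rho=1$. The combined function is therefore convex. For small $\eta$ it is strictly convex on the whole compact range. Integrating against $\Gamma_0$ shows that $t\Phi_+$ is strictly convex.

*Lower value, natural limit.* Let $\mathbb P(F>u)=u^{-n}$ for $u\ge1$. Then (3.10) reads
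$$\Phi_-=\mathbb E[\hat U(yF)]+z(x+L)\kappa/\nu.$$
If $r=0$, the law of $F$ does not depend on $\rho$, while $y=za$ and $\kappa/\nu=1+ma$. So $\Phi_-$ is strictly convex in $a$.

If $r>0$, use the parameter $\lambda\in(0,r/m)$ and take $t=r-m\lambda=r\nu/\kappa$. Then $\rho=nt/\lambda$, and $t$ times the second term of $\Phi_-$ is constant. Since $\hat I(\infty)=0$,
$$\hat U(v)=\hat U(0+)-\int_0^\infty\min(v,z\eta)\,\Gamma_0(d\eta).$$
A direct integration gives
$$-\frac tz\,\mathbb E\min(yF,z\eta)=\begin{cases}-t\eta,&\eta\rho\le1,\\ n^{-1}(\eta\rho)^{-\lambda}-1,&\eta\rho\ge1.\end{cases}$$
The logarithm of $n^{-1}(\eta\rho)^{-\lambda}$ is $\lambda\log\lambda-n\log n-\lambda\log(\eta t)$. Its second derivative in $\lambda$ is
$$\frac1\lambda-\frac1n+\frac{2m}{t}+\frac{m^2\lambda}{t^2}>0.$$
The second expression is thus strictly convex. It lies above the line $-t\eta$ and meets it at $\eta\rho=1$, so the combined function is convex. On any compact range it is strictly convex for large $\eta$. Hence $t\Phi_-$ is strictly convex. ∎

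### A.6 Proof of Theorem 3.8

By Theorem 3.5, $\mathcal B(x)$ is the intersection of the sets $\{\rho:\Phi_\pm(x,\rho)\le g(x)\}$. By Lemma 3.7, both are intervals that are closed in $(0,\infty)$. By strict quasi-convexity, $\Phi_-<g(x)$ in the interior of $\mathcal B(x)$, which proves part 3.

Every buyer has $h_\rho(x)\le0$. As $\rho\to0$, we have $y\to\infty$ and
$$h_\rho(x)/y\to w\bar b+rx+mT(x)>0.$$
As $\rho\to\infty$, we have $h_\rho(x)\to\sup U_1-g(x)$. This proves part 2 and completes part 1. ∎

### A.7 Proof of Corollary 3.9

Fix $\rho$. We first show that each of $\Phi_\pm$ is an attained minimum of expressions
$$\int\bar U(ye^s)\,Q(ds)+z(N_1x+N_2L), \tag{A.18}$$
over a family of probability measures $Q$ and constants $N_1,N_2\ge0$ that does not depend on $x$.

Formulas (3.9) and (3.10) each give a single such expression. In (3.10) the terms in $L$ cancel if $r>0$, and $\hat U=\bar U$ if $r=0$.

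For a binding limit, take any $\ell'>0$ and define $G$ by (3.12) with $\ell'$ in place of $\ell$. Apply (A.16) to $u=\xi_-$ on $[0,\ell']$ and integrate by parts. This gives
$$\Phi_-=\int_0^{\ell'}\bar U(ye^s)\,\big(-e^{-s}G(s)\big)'\,ds+yx\big(\rho+m-mG'(0)\big)+ymG'(\ell')\xi_-(\ell').$$
By Lemma 3.4, the last term is at most $ym|G'(\ell')|L$, with equality at $\ell'=\ell$. This proves the representation.

The hypothesis means $q_1<q_2$. By (A.1), $y^{-q_2}\bar U(y)$ is then strictly increasing and tends to $-\infty$ as $y\to0$. Also, $xz$ is a multiple of $y^{q_2}$ and $g(x)/(xz)$ is constant. So (A.18) shows that both functions $(\Phi_\pm-g)/(xz)$ are strictly decreasing in $x$ and tend to $-\infty$. They are continuous by Lemma 3.4 and the implicit function theorem. By (A.1), $h_\rho>0$ for small $x$.

Hence $\mathcal S(\rho)=[x^*,\infty)$ with $0<x^*<\infty$, and $\max(\Phi_-,\Phi_+)-g$ changes sign strictly at $x^*$. Since $h_\rho(x^*)\le0$, (A.1) gives $h_\rho<0$ on $(x^*,\infty)$. By (A.7), $\Phi_+<g$ at $x^*$, so $x^*$ is a critical level.

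The strict sign change and the continuity of $\Phi_\pm$ in $\rho$ make $x^*$ continuous. Its sublevel sets are the sets $\mathcal B(x)$, which are compact intervals by Theorem 3.8. Thus $x^*$ is quasi-convex and tends to infinity at both ends. By part 3 of that theorem it takes no value more than twice. The strict monotonicity on each side of its minimizer follows. ∎

### A.8 Proof of Theorem 4.1

By Lemma 3.6, $\partial_\rho\Phi_-=-y\Theta/\rho$. If $\Theta>0$, then $\Phi_->g(x)$ immediately to the left of $\rho$. Since $\mathcal B(x)$ is an interval containing $\rho$, it lies in $[\rho,\infty)$. The case $\Theta<0$ is symmetric, and the case $\Theta=0$ follows from Lemma 3.7.

At a critical level, $\Pi_->0$ on $[0,\ell)$ and $\int_0^\ell\Pi_-\,ds=x+L$. Since $G\le1$ and $1-G'(0)\ge n$,
$$\Theta\ge mn\big(\Pi_-(0)-\nu(x+L)\big).$$
The inequality is strict unless $G\equiv1$, which occurs only when $r=w\bar b=0$. ∎

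### A.9 Proof of Theorem 4.2

Take $\rho=k$, so that $y=\partial_cU_1(kx,0)$. If $I_b(y)=0$, then $I_c(y)=kx$ and $\bar U(y)=g(x)-kxy$. The profile with $W(0)=g(x)$ then has
$$m\Pi(0)=(k-r)x=m(\nu-\lambda)x. \tag{A.19}$$
At a critical level this profile is $\xi_-$.

*Part 1.* The limit is natural. By (3.7) and (A.19), $\Lambda_0=mnx$. If $r=0$, then (A.17) gives $\Theta=0$.

Let $r>0$, and put $f(s)=e^{-\lambda s}\chi(s)$. Since $I(ye^s)=k\chi(s)$, we have $\Lambda_j=k\int_0^\infty s^jf\,ds$. In particular $\int_0^\infty f\,ds=x/\nu$. Define
$$H(s)=-f'(s)-\nu f(s)=\frac{e^{-ns}}{my}\,h_k(\chi(s)).$$
Then $\int_0^\infty H\,ds=0$. By Assumption 3.1 and $h_k(x)\le0$, the function $H$ is nonpositive on an initial interval and positive afterwards. It follows that
$$0\le\int_0^\infty sH\,ds=\frac x\nu-\nu\int_0^\infty sf\,ds.$$
Thus $\Lambda_1\le mnx/\nu$, and (A.17) gives
$$\Theta\le mn^2x\Big(-1+\frac{\lambda+\kappa}{n+\nu}\Big)=0.$$
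Theorem 4.1 now gives the claim.

*Part 2.* Here $\lambda=0$, so (A.19) gives $\Pi_-(0)=\nu x$. The last statement of Theorem 4.1 yields $\Theta>0$.

*Part 3.* Let $\bar U_0$ and $I_0$ be the conjugate utility and net expenditure without labor. In the notation of Appendix A.1,
$$\bar U(y)-\bar U_0(y)=y^{q_1}\max_b\big[wby^{1-q_1}-A(b)+A(0)\big].$$
This is nondecreasing, so $I\le I_0$. Since $A$ is convex with $A'(0)>0$, there is $\tilde y>0$ such that $I_b=0$ and $I=I_0$ on $(0,\tilde y]$. Choose $x_1$ so that $y\le\tilde y$ whenever $x\ge x_1$ and $k\ge m/\gamma$.

First let $r=0$ and $x\ge x_1$, and let $\xi$ be the profile with $W(0)=g(x)$. By (A.2) and (A.19), for $s\ge0$,
$$\xi'+\kappa\xi=x-\frac1m\int_0^sI(ye^u)\,du\ \ge\ x\Big(1-\frac{k\gamma}{m}\big(1-e^{-s/\gamma}\big)\Big), \tag{A.20}$$
with equality while $ye^s\le\tilde y$. The identity (A.11) holds for either sign of $\Phi_--g(x)$. It shows that $\xi-\xi_-$ has the sign of $\Phi_--g(x)$ on $s>0$. Recall also that $\min_{s\ge0}\xi_-=0$.

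For $k=m/\gamma$, (A.20) gives $\xi>0$ on $[0,\infty)$, so $\Phi_->g$ at $x_1$. By continuity this persists for $k$ in some interval $(m/\gamma,k_1)$. Fix such a $k$. With equality in (A.20), the ratio $\xi/x$ would be independent of $x$ and have a negative limit. So $\xi$ takes negative values once $x$ is large enough. Hence $\Phi_-<g$ at some $x_2>x_1$.

The limit is binding for every $r\ge0$. By (3.11) and the implicit function theorem, $\Phi_-$ and $\Theta$ are jointly continuous in $(r,k,x)$, including at $r=0$. So for small $r\ge0$, the function $\Phi_--g$ has a zero in $[x_1,x_2]$. For $r<k-m/\gamma$ we also have
$$h_k(x)=xy\,(r+m/\gamma-k)<0\qquad(x\ge x_1).$$
By (A.7), $\Phi_+<g$ on $[x_1,\infty)$, so every such zero is a critical level.

By part 2, $\Theta>0$ at all these zeros when $r=0$. By continuity and compactness, the same holds for all sufficiently small $r>0$. At such a level, $\Phi_-$ is strictly decreasing in $\rho$ near $k$, and $\Phi_+<g$. So $\mathcal B(x)$ contains a right neighborhood of $k$. Theorems 3.8 and 4.1 give $\mathcal B(x)=[k,k']$ with $k'>k$. ∎
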